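# The $L_p$ Cost of Positivity in Higher Order Bias Reduction

Claude

*Autonomous unpublished manuscript*

Averaged singular integral estimators reduce the bias to any order, but they take negative values. We study what is lost when the estimator, linear or not, must be a probability density. Consider compactly supported densities on $\mathbb R^d$ of Hölder smoothness $s>2$, and let $1<p<\infty$ and $n^{-1/d}\le h\le n^{-1/(2s+d)}$. If $(p-1)s\le 2p+d$, the smallest $L_p$ dispersion compatible with an $L_p$ bias of at most $h^s$ is, up to a factor $n^{o(1)}$,
$$(nh^d)^{-1/2}+\tau\,(\tau/h^s)^{d(p-1)/(2p)},\qquad \tau=n^{-s/(s+d)}.$$
The lower bound holds for every $s>2$. It follows that positivity is free at all these bandwidths, up to $n^{o(1)}$, if and only if $s\le 2p/(p-1)$. The optimal estimator averages over curved windows, and its analysis rests on a sharp integrability theorem for the sublevel sets of nonnegative smooth functions.

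*AMS subject classification:* 62G07, 62C20, 14P10.

*Key words and phrases:* global bias; bias reduction techniques; bona fide density estimators; semialgebraic parametrization.

## 1. INTRODUCTION

Let $X_1,\dots,X_n$ be independent observations with density $f$ on $\mathbb R^d$. Fix $s>2$, and put $r=\lceil s\rceil$ and $I=[-1,1]^d$. Denote by $\mathcal F$ the class of densities that vanish outside $I$, whose derivatives up to order $r-1$ are bounded by $L$, and whose derivatives of order $r-1$ are Hölder continuous with exponent $s-r+1$ and constant $L$. We assume that $L$ exceeds a constant depending on $s$ and $d$. For $1\le p<\infty$, the global *bias* and *dispersion* of an estimator are
$$B(\hat f)=\sup_{f\in\mathcal F}\|E\hat f-f\|_p,\qquad S(\hat f)=\sup_{f\in\mathcal F}\big(E\|\hat f-E\hat f\|_p^p\big)^{1/p}.$$
For $p=2$, their squares are the worst-case integrated squared bias and integrated variance.

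Delgado and Vidal-Sanz (2002) introduced the *averaged singular integral* (ASI) estimator. Its kernel version is
$$\frac1n\sum_{i=1}^n\sum_{k=1}^r(-1)^{k-1}\binom rk\frac1{(kh)^d}K\Big(\frac{X_i-x}{kh}\Big).$$
Let $K$ be a bounded density with compact support. Their Theorem 1 and Rosenthal's inequality give $B=O(h^s)$ and $S=O((nh^d)^{-1/2})$ throughout the range
$$n^{-1/d}\le h\le n^{-1/(2s+d)}.\tag{1}$$
This range runs from the limit of consistency to the bandwidth that minimizes the risk. Their motivation was semiparametric inference, which needs such undersmoothed estimators.

They point out that the ASI estimator can be negative, while the positive estimator of Terrell and Scott (1980) does not have integral one. Call an estimator *bona fide* if it is always a probability density. Nonnegative kernels have order at most two, so the question is how far nonlinear bona fide estimators can go.

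In this paper we obtain the answer in terms of
$$\mathcal R_n(h)=(nh^d)^{-1/2}+\tau\,(\tau/h^s)^{d/(2p')},\qquad \tau=n^{-s/(s+d)},\quad \frac1p+\frac1{p'}=1.$$
The following statements hold for $h$ in (1).

* For $p>1$ and every $s>2$, a nonnegative estimator with $B\le h^s$ has $S\ge\mathcal R_n(h)$, up to a logarithmic factor (Theorem 1).
* If $(p-1)s\le 2p+d$, a bona fide estimator attains this bound up to $n^{o(1)}$ (Theorem 3).
* Bona fide estimators match the ASI rates on all of (1), up to $n^{o(1)}$, exactly when $s\le 2p'$ (Corollary 1).

We also find the smoothness threshold for a consistent bona fide estimator with $L_2$ bias $o(n^{-1/2})$ (Corollary 2).

Several nonnegative bias reduction techniques are available, among them those of Abramson (1982) and Jones *et al.* (1995). Their bias expansions concern points where $f$ is positive. Giné and Sang (2010) obtain optimal uniform rates for bona fide estimators of orders four and six, on sets where $f$ is bounded away from zero. The corrections of Gajek (1986) and Glad *et al.* (2003) turn a signed estimator into a density without increasing its quadratic risk, but they do not preserve an undersmoothed bias. Lower bounds for the bias–variance trade-off without a sign constraint are due to Low (1995) and Derumigny and Schmidt-Hieber (2023). Jacob and Thiery (2015) study the existence of nonnegative, exactly unbiased estimators.

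The main difficulty is in the upper bound. For $s>4$, the region where $f$ is small can be a thin curved valley, and windows of ellipsoidal shape use too few of its observations. We use polynomial images of a cube instead. Theorem 2 shows, with a sharp exponent, that small windows are rarely needed.

Section 2 contains the lower bounds and Section 3 constructs the windows. Section 4 gives the estimator and its rates, and Section 5 presents examples. Constants $c,C$ may depend on $d,s,p,L$, and on $\varepsilon$ where it appears. We take $n$ large and write $J=\lceil\log^2n\rceil$. A quantity is *negligible* if it is $O(n^{-a})$ for every $a$.

## 2. GLOBAL LOWER BOUNDS

We begin with a Cramér–Rao bound of the familiar kind, which needs no sign constraint. Write $b(x)=E\hat f(x)-f(x)$ and $\sigma(x)=(E|\hat f(x)-E\hat f(x)|^p)^{1/p}$.

**PROPOSITION 1.** *Let $1<p<\infty$ and let $h$ satisfy* (1). *If $B(\hat f)\le h^s$, then $S(\hat f)\ge c(nh^d)^{-1/2}$.*

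*Proof.* Take a smooth density $f_*$ supported in $I$ and equal to a positive constant on $I/2$. Place in $I/2$ disjoint cubes $Q_j$ of side $\delta\ge h$, with total volume at least $c$. Let $\psi_j=c\delta^s\psi((\cdot-x_j)/\delta)$ be supported in $Q_j$, where $\psi\neq0$ is smooth with integral zero. Then $f_\theta=f_*+\sum_j\theta_j\psi_j\in\mathcal F$ for $\theta_j\in[0,1]$.

For $x\in Q_j$,
$$\psi_j(x)=E_\theta\big[(\hat f(x)-E_\theta\hat f(x))V_j\big]-\partial_{\theta_j}b_\theta(x),\qquad V_j=\sum_i\frac{\psi_j(X_i)}{f_\theta(X_i)}.$$
Since $n\delta^d\ge1$, Rosenthal's inequality gives $(E|V_j|^{p'})^{1/p'}\le C\delta^s(n\delta^d)^{1/2}$. Multiply the identity by $\theta_j(1-\theta_j)$ and integrate over $\theta$, using integration by parts in the last term. Taking absolute values and integrating over $x$ gives
$$c\delta^s\le C\delta^s(n\delta^d)^{1/2}S(\hat f)+Ch^s.$$
Choose $\delta$ to be a large multiple of $h$. ∎

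The next theorem gives the additional cost of positivity.

**THEOREM 1.** *Let $1<p<\infty$ and $s>2$, and let $h$ satisfy* (1). *Every nonnegative estimator with $B(\hat f)\le h^s$ satisfies*
$$S(\hat f)\ge(\log n)^{-C}\,\mathcal R_n(h).$$

*Proof.* Write $S=S(\hat f)$. In the range (1) we have $\tau\le(nh^d)^{-1/2}$. By Proposition 1, we may therefore assume that $h^s\le\tau J^{-2d-4}$. We may also assume that $S\le n^C$.

*A family with movable zeros.* Let $0\le\chi\le1$ be smooth, equal to one on $2I$ and supported in $3I$. Let $\omega$ be a smooth density supported in the interior of $5I\setminus3I$. For $\theta=(y,a)\in I\times[0,1]$, put
$$\phi_\theta(z)=\chi(z)(|z-y|^2+a)+\omega(z)\Big(C_0-\int\chi(z')(|z'-y|^2+a)\,dz'\Big),$$
where $C_0$ makes the last bracket at least one. Thus $\int\phi_\theta=C_0$ for every $\theta$.

Put $\ell=n^{-1/(s+d)}$, so that $\tau=\ell^s$ and $n\tau\ell^d=1$. Take disjoint cubes $Q_j=x_j+5\ell I\subset[0,1]^d$ of total volume at least $c$, and let
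$$f=f_\circ+c_0\tau\sum_j\phi_{\theta_j}\big((\cdot-x_j)/\ell\big).$$
Here $f_\circ$ is a smooth bump in $[-1,0]^d$ that carries the remaining mass and does not depend on the $\theta_j$. For small $c_0$, all these densities belong to $\mathcal F$. Each $Q_j$ has probability $c_0C_0/n$.

Draw the $\theta_j$ independently and uniformly, and draw $x$ uniformly from $\bigcup_j(x_j+\ell I)$. The averages of $|b(x)|$ and $\sigma(x)$ are at most $Ch^s$ and $CS$. Hence we can fix $j$, a point $x=x_j+\ell y_0$, and all parameters except $\theta=\theta_j$, so that $T=\hat f(x)$ satisfies
$$\int|E_\theta T-f_\theta(x)|\,d\theta\le Ch^s,\qquad\int(E_\theta T^p)^{1/p}\,d\theta\le C(S+\tau).\tag{2}$$

*From averages to every parameter.* Let $T'=T$ if $Q_j$ contains at most $J$ observations, and $T'=0$ otherwise. The second event has probability at most $e^{-J}$. By Hölder's inequality, (2) also holds for $T'$.

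Outside $Q_j$ the density does not depend on $\theta$, and inside $Q_j$ it is quadratic in $\theta$. Therefore $E_\theta T'-f_\theta(x)$ and $E_\theta T'^p$ are polynomials in $\theta$ of degree at most $2J$. By Markov's inequality for derivatives, the modulus of such a polynomial exceeds half its maximum on a set of measure at least $cJ^{-2d-2}$. Thus, for *every* $\theta$,
$$|E_\theta T'-f_\theta(x)|\le b_*:=CJ^{2d+2}h^s,\qquad(E_\theta T'^p)^{1/p}\le M_*:=CJ^{2d+2}(S+\tau).$$

*Use of positivity.* Take $y=y_0$ and index the densities by $a$, so that $f_a(x)=c_0\tau a$. Set $a=4b_*/(c_0\tau)$. Then
$$Ja=o(1),\qquad E_0T'\le b_*,\qquad E_aT'\ge3b_*.$$
Let $\mathcal B$ be the ball with center $x$ and radius $\ell\sqrt{2Ja}$, and let $\mathcal E$ be the event that $\mathcal B$ contains an observation.

On $Q_j\setminus\mathcal B$ we have $f_a\le(1+1/(2J))f_0$, and outside $Q_j$ the two densities agree. The likelihood ratio is therefore at most two on $\mathcal E^c\cap\{T'>0\}$. Since $T'\ge0$, this gives $E_a[T';\mathcal E^c]\le2b_*$, and hence $E_a[T';\mathcal E]\ge b_*$.

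Now compare $f_a$ with $f_1$. Their ratio is one outside $Q_j$, at most $C$ on $Q_j$, and at most $CJa$ on $\mathcal B$. A union bound gives
$$E_1\Big[\prod_i\Big(\frac{f_a}{f_1}(X_i)\Big)^{p'};\mathcal E\Big]\le n\Big(1+\frac Cn\Big)^{n-1}\int_{\mathcal B}\Big(\frac{f_a}{f_1}\Big)^{p'}f_1\le C(Ja)^{p'+d/2}.$$
By Hölder's inequality, $b_*\le CM_*(Ja)^{1+d/(2p')}$. Substituting the value of $a$, we obtain
$$S+\tau\ge J^{-C}\tau(\tau/h^s)^{d/(2p')}.$$
Proposition 1 gives $\tau\le(nh^d)^{-1/2}\le CS$, which completes the proof. ∎

## 3. CURVED WINDOWS

We use the equivalence of norms on polynomials of bounded degree without further comment. In particular, a bound on a cube gives bounds for the polynomial and its derivatives on any fixed dilate of that cube. A semialgebraic set has *bounded complexity* if it is described by a bounded number of polynomials of bounded degree. We need two published results.

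**Algebraic lemma** (Yomdin, 1987; Gromov, 1987; see Burguet, 2008). *Let $Y\subset[-1,1]^k$ be semialgebraic and let $l\in\mathbb N$. Then $Y$ is the union of the images of $C^l$ maps, defined on open unit cubes of dimension at most $k$, whose derivatives of orders $1,\dots,l$ are bounded by one. The number of maps is bounded in terms of $k$, $l$ and the complexity of $Y$.*

**Quantitative Sard theorem** (Yomdin, 1983; Yomdin and Comte, 2004, Chap. 7). *Let $\Psi:\mathbb R^k\to\mathbb R^d$ be polynomial, with $k\ge d$, and let $\alpha_1\ge\dots\ge\alpha_d>0$. Let $\Sigma$ be the set of $z\in[-1,1]^k$ at which the decreasingly ordered singular values of $\Psi'(z)$ are at most $\alpha_1,\dots,\alpha_d$. For every $\delta>0$, the set $\Psi(\Sigma)$ can be covered by $C\sum_{i=0}^d\alpha_1\cdots\alpha_i\,\delta^{-i}$ balls of radius $\delta$, where $C$ depends only on $k$, $d$ and the degree. In particular, its measure is at most $C\alpha_1\cdots\alpha_d$.*

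Put $\beta=s/(s-2)$. The main result of this section follows.

**THEOREM 2.** *Let $s>2$ and $\varepsilon>0$. There are constants $D$ and $C$ with the following property. For every $g\in\mathcal F$ and $\delta\in(0,1)$, there is a Borel function $\Delta:I\to[1,\infty)$ with*
$$\int_I\Delta^{\beta}\le C\delta^{-\varepsilon},$$
*such that each $x\in I$ and $H\in[\delta,1]$ admit a polynomial map $\Phi:\mathbb R^d\to\mathbb R^d$ of degree at most $D$ satisfying*
$$\Phi(0)=x,\qquad|\det\Phi'(0)|\ge H^d/\Delta(x),\tag{3}$$
$$|\Phi(z)-x|\le CH,\qquad g(\Phi(z))\le C\big(g(x)+H^s\big),\qquad z\in I.\tag{4}$$

We call $\Phi$ a *window*. Example 1 shows that the exponent $\beta$ cannot be increased. The proof iterates the algebraic lemma across scales, as in Yomdin (1987). At each scale we add new variables, and these keep the maps from degenerating too quickly.

*Proof.* First fix $\ell\in(0,1]$ and consider the points with $g(x)\le\ell^s$. Let $\nu$ be a large integer depending on $\varepsilon$, and put
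$$\rho=\ell^{1/\nu},\qquad\eta=\rho^{s/2},\qquad R_k=\rho^k,\qquad d_k=2^kd,\qquad I_k=[-1,1]^{d_k}.$$

*Step 1: generations of maps.* For $k=0,\dots,\nu$, we construct finitely many polynomial maps $\Psi:\mathbb R^{d_k}\to\mathbb R^d$ of bounded degree such that
$$|\Psi(z)-\Psi(0)|\le CR_k,\qquad g(\Psi(z))\le CR_k^s,\qquad z\in I_k.\tag{5}$$
Generation zero consists of the identity map.

Suppose that $\Psi$ satisfies (5), and let $P$ be the Taylor polynomial of $g$ at $\Psi(0)$, of degree $r-1$. On $3I_k$, the first two derivatives of $\Psi$ are $O(R_k)$. Hence $(g-P)\circ\Psi$ and its first two derivatives are $O(R_k^s)$ there. The polynomial $P\circ\Psi$ is $O(R_k^s)$ on $I_k$, so it obeys the same bounds. Thus (5) extends to $3I_k$, and $G=g\circ\Psi$ has second derivatives $O(R_k^s)$ on that cube. Since $G\ge0$, the argument of Glaeser (1963) gives
$$G(z+u)\le G(z+u)+G(z-u)\le2G(z)+CR_k^s|u|^2,\qquad z\in I_k,\ u\in2I_k.\tag{6}$$

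Take a grid of closed cubes $Q$ of side $R_{k+1}$ in $\mathbb R^d$, and let $P_Q$ be the Taylor polynomial of $g$ at the center of $Q$. Define
$$Y=\{z\in I_k:\ \Psi(z)\in Q,\ P_Q(\Psi(z))\le CR_{k+1}^s\}.$$
For a suitable $C$, this set contains every $z\in I_k$ with $\Psi(z)\in Q$ and $G(z)\le R_{k+1}^s$. It has bounded complexity, and $G=O(R_{k+1}^s)$ on it.

Apply the algebraic lemma to $Y$ with $l\ge s\nu d_k/2$, adding dummy variables if necessary. Divide each domain into cubes of side about $c\eta^{1/l}$. On each of them, replace the map by its Taylor polynomial of degree $l-1$ and rescale the cube to $I_k$. This produces at most $C\eta^{-d_k/l}\le C\rho^{-1/\nu}$ polynomial maps $\pi$ such that
$$\pi(I_k)\subset Y+\eta I_k,\qquad Y\subset\bigcup_\pi\big(\pi(I_k)+\eta I_k\big).$$
The *children* of $(\Psi,Q)$ are the maps
$$(u,u')\longmapsto\Psi\big(\pi(u)+\eta u'\big),\qquad(u,u')\in I_{k+1}.$$
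They satisfy (5) at level $k+1$, by (6) and the relations $R_k^s\eta^2=R_{k+1}^s$ and $\eta\le\rho$.

*Step 2: singular values along a lineage.* Let $x\in I$ with $g(x)\le\ell^s$. By construction, we can choose successive descendants $\Psi_0,\dots,\Psi_\nu$ and points $z_k\in I_k$ with $\Psi_k(z_k)=x$. Here $\Psi_{k+1}$ is a child of $(\Psi_k,Q)$ for a cube $Q\ni x$, and $z_{k+1}=(u,u')$ satisfies $z_k=\pi(u)+\eta u'$.

Let $\sigma_{k,1}\ge\dots\ge\sigma_{k,d}$ be the singular values of $\Psi_k'(z_k)$. The derivative of $\Psi_{k+1}$ with respect to $u'$ is $\eta\Psi_k'(z_k)$. Therefore
$$\sigma_{0,i}=1,\qquad\sigma_{k,i}\le CR_k,\qquad\sigma_{k+1,i}\ge\eta\,\sigma_{k,i}.$$
For $k<\nu$, let $j_k$ be the number of indices $i$ with $\sigma_{k,i}<R_{k+1}$, and put $j=\sum_kj_k$.

For each $i$, let $k_i$ be the last $k<\nu$ with $\sigma_{k,i}\ge R_{k+1}$. Such a $k$ exists because $\sigma_{0,i}=1$. Then
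$$\sigma_{\nu,i}\ge\eta^{\nu-k_i}R_{k_i+1}=\ell\,\eta\,(\eta/\rho)^{\nu-k_i-1}.$$
Since $\sum_i(\nu-k_i-1)\le j$, it follows that
$$\prod_i\sigma_{\nu,i}\ge\ell^d\eta^d\rho^{\,j(s-2)/2}.\tag{7}$$

*Step 3: counting.* Let $\alpha_i$ be the smallest integer power of two that is at least $\sigma_{\nu,i}$. Classify the points $x$ by $(j_0,\dots,j_{\nu-1})$ and $(\alpha_1,\dots,\alpha_d)$. Since $\eta^\nu\le\sigma_{\nu,i}\le C$, there are at most $C\log^d(2/\ell)$ classes.

Fix a nonempty class and a map $\Psi$ of generation $k$. Apply the Sard theorem at radius $R_{k+1}$, with $d-j_k$ bounds equal to $CR_k$ and the others equal to $R_{k+1}$. It shows that the points of the class whose lineage passes through $\Psi$ meet at most $C\rho^{-(d-j_k)}$ grid cubes. Each cube contributes at most $C\rho^{-1/\nu}$ children. Hence the class uses at most $C\rho^{j-1}\ell^{-d}$ maps of the last generation.

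Put $\Theta=\ell^d/\prod_i\alpha_i$. Applying the Sard theorem to these last maps, we see that the class lies in a compact set $E$ with $|E|\le C\rho^{j-1}/\Theta$. By (7), $\Theta\le\eta^{-d}\rho^{-j(s-2)/2}$. Consequently,
$$\Theta^\beta|E|\le C\rho^{j-1}\Theta^{2/(s-2)}\le C\rho^{-1-\beta d}.$$
Let $\Delta_\ell$ be a large constant times the maximum of $\Theta1_E$ over the classes. If $\nu$ is large enough, then $\int\Delta_\ell^\beta\le C\ell^{-\varepsilon/2}$.

By the Cauchy–Binet formula, some $d\times d$ minor of $\Psi_\nu'(z_\nu)$ has modulus at least $c\prod_i\sigma_{\nu,i}$. Restrict $\Psi_\nu(z_\nu+\cdot)$ to the corresponding coordinates. This gives a map $\Phi_\ell$ with $\Phi_\ell(0)=x$ and $|\det\Phi_\ell'(0)|\ge\ell^d/\Delta_\ell(x)$. On $I$ it satisfies $|\Phi_\ell-x|\le C\ell$ and $g\circ\Phi_\ell\le C\ell^s$.

*Step 4: all scales.* Let $\Delta$ be the maximum of one and the functions $\Delta_\ell$, over dyadic $\ell\in[\delta,1]$. Then $\int_I\Delta^\beta\le C\delta^{-\varepsilon}$. If $g(x)+H^s\ge1$, take $\Phi(z)=x+Hz$. Otherwise choose the dyadic $\ell$ with $(\ell/2)^s<g(x)+H^s\le\ell^s$, and take $\Phi(z)=\Phi_\ell(Hz/\ell)$. ∎

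## 4. RATES OF CONVERGENCE

Our estimator multiplies a nonnegative local average by a correction factor, an idea used by Jones *et al.* (1995) and Hjort and Glad (1995). The denominator of this factor is inverted by a geometric series, as in Monte Carlo estimation of reciprocals (Booth, 2007).

**THEOREM 3.** *Let $1\le p<\infty$ and $s>2$ satisfy $(p-1)s\le2p+d$, and let $\varepsilon>0$. For all large $n$ and every $h$ in* (1), *there is a bona fide estimator with*
$$B(\hat f)\le h^s,\qquad S(\hat f)\le n^\varepsilon\,\mathcal R_n(h).$$

*Proof.* Assume that $\varepsilon\le1/2$. We write $A\lessapprox A'$ if $A\le Cn^{a\varepsilon}A'$ with $a$ depending only on $d,s,p$. It suffices to prove that $B\le h^s$ and $S\lessapprox\mathcal R_n(h)$. Put $N=n^{1-\varepsilon}$, and split the sample into $4J^3$ blocks of size $m=\lfloor n/(4J^3)\rfloor$. Thus $m/N\ge n^{\varepsilon/2}$.

*Step 1: choice of the window.* Let $g\in\mathcal F$ be given; it will be a pilot estimate. Theorem 2, with $\delta=n^{-2}$, provides a function $\Delta$ with $\int_I\Delta^\beta\le Cn^\varepsilon$. For $x\in I$, define
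$$w=\min\big\{1,\ n^{-\varepsilon}h\,\Delta(x)^{1/(p(s-2))}\big\}.$$
Let $H$ be the smallest number in $[w,1]$ such that $N(g(x)+H^s)H^d\ge\Delta(x)$, and put $H=1$ if there is none. Take $\Phi$ from Theorem 2 if $H<1$, and $\Phi(z)=x+z$ if $H=1$. Set
$$\lambda=g(x)+H^s,\qquad v=|\det\Phi'(0)|,\qquad t^2=(w/H)^s/\log n.$$
In all cases,
$$N\lambda v\ge1,\qquad v\ge H^d/\Delta(x),\qquad\text{and}\quad\lambda\le\frac{\Delta(x)}{NH^d}\ \text{ if }H>w.\tag{8}$$

*Step 2: kernels on the window.* A polynomial $q$ of bounded degree satisfies $|q|\ge c\sup_I|q|$ on at least three quarters of $I$. This follows from compactness, or from the Remez inequality. Hence, for $0<\rho\le1$, the symmetric set
$$\Omega_\rho=\{z\in\rho I:\ |\det\Phi'(z)|\ge cv,\ |\det\Phi'(-z)|\ge cv\}$$
fills at least half of $\rho I$. Let $K_\rho$ be the uniform density on $\Omega_\rho$.

Let $\mathcal P$ be the space of polynomials of degree at most $(r-1)D$. By the same fact, the norms of $L_1(\Omega_1)$, $L_2(\Omega_1)$ and $L_\infty(I)$ are uniformly equivalent on $\mathcal P$. There are therefore functions $W_0,W_1\in1_{\Omega_1}\mathcal P$, bounded by $C$, such that
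$$\int W_0q=q(0),\qquad\int W_1q=\int K_tq,\qquad q\in\mathcal P.$$
The symmetry of $K_t$ gives $|\int K_tq-q(0)|\le Ct^2\sup_I|q|$, and so $|W_1-W_0|\le Ct^2$.

For any of these kernels $k$, define
$$k^\sharp(y)=\sum_{z:\,\Phi(z)=y,\ k(z)\ne0}\frac{k(z)}{|\det\Phi'(z)|}.$$
By Bézout's theorem, the sum has at most $D^d$ terms. Thus $|k^\sharp|\le C\sup|k|/v$. The area formula gives $\int k^\sharp f=\int kF$, where $F=f\circ\Phi$.

Taylor's formula at $x$ gives $F=q+\varrho$, with $q\in\mathcal P$ and $|\varrho(z)|\le CH^s|z|^s$. The same expansion holds for $g$. We can therefore fix $\xi=CH^s$ so that $\lambda\le\int W_0\,(g\circ\Phi)+\xi\le C\lambda$. Put
$$u=\int K_tF,\qquad\mu_0=\int W_0F+\xi,\qquad\mu_1=\int W_1F+\xi,$$
and let $e_0=\mu_0-f(x)$ and $e_1=\mu_1-u$. The polynomial part of $F$ cancels in both differences, so
$$|e_0|\le CH^s,\qquad|e_1-e_0|=\Big|\int(W_1-W_0)\varrho-\int K_t\varrho\Big|\le Ct^2H^s.\tag{9}$$

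*Step 3: the pilot.* By the Tarski–Seidenberg theorem, the level sets of $W_0^\sharp$ and $K_1^\sharp$ have bounded complexity. They therefore belong to a fixed Vapnik–Chervonenkis class $\mathcal C$, which does not depend on $g$, $x$ or $n$.

Let $P_m$ be the empirical measure of one block. The relative deviation inequalities (Boucheron *et al.*, 2005, Theorem 5.1) imply that
$$\sup_{E\in\mathcal C}\big|\sqrt{P_m(E)}-\sqrt{P_f(E)}\big|\le\gamma$$
outside an event of probability at most $Cm^Ce^{-m\gamma^2/4}$. Take $\gamma^2=1/(N\log n)$, so that this probability is negligible.

Fix a uniformly dense sequence in $\mathcal F$. Let $g$ be its first member for which the same supremum, with $P_g$ in place of $P_f$, is at most $2\gamma$. If there is none, take its first member. Outside the negligible event,
$$|P_f(E)-P_g(E)|\le6\gamma\sqrt{P_g(E)}+9\gamma^2,\qquad E\in\mathcal C.$$
Until Step 6, we condition on a pilot with this property.

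Integrate the last bound over the level sets of $\pm k^\sharp$. The Cauchy–Schwarz inequality, (4) and (8) give
$$\Big|\int k^\sharp(f-g)\Big|\le C\gamma\sqrt{\lambda/v}+C\gamma^2/v=o(\lambda),\qquad k\in\{W_0,K_1\}.$$
For $k=W_0$, this yields $\lambda/2\le\mu_0\le C\lambda$. For $k=K_1$, it yields $\int_{\Omega_1}|q|\le C\lambda$, so that $|q|$ and $F$ are $O(\lambda)$ on $I$. It follows that $|u-f(x)|\le Ct^2\lambda$ and $\lambda/4\le\mu_1\le C\lambda$. Together with (9), these bounds give
$$\Big|u\frac{\mu_0}{\mu_1}-f(x)\Big|=\frac{|(u-f(x))e_0+f(x)(e_0-e_1)|}{\mu_1}\le Ct^2H^s\le Cw^s.\tag{10}$$

*Step 4: a nonnegative estimate of $f(x)$.* Use $3J$ new blocks. For $j=1,\dots,J$, let $U_j$, $G_j$ and $M_j$ be the averages of $K_t^\sharp$, $W_0^\sharp+\xi$ and $W_1^\sharp+\xi$ over separate blocks. Their means are $u$, $\mu_0$ and $\mu_1$.

Choose $\Lambda=C\lambda\ge2\max(\mu_0,\mu_1)$, and let $\bar G_j,\bar M_j$ be the truncations of $G_j,M_j$ to $[0,\Lambda]$. The terms averaged in $G_j$ and $M_j$ are $O(N\lambda)$ and have variance $O(N\lambda^2)$. By Bernstein's inequality, truncation changes the means by a negligible multiple of $\lambda$. Define
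$$T(x)=\bar G_1\quad\text{if }H=w,\qquad\qquad T(x)=\sum_{j=1}^JU_j\frac{\bar G_j}{\Lambda}\prod_{i<j}\Big(1-\frac{\bar M_i}{\Lambda}\Big)\quad\text{if }H>w.$$
In the second case, $0\le T(x)\le\sum_jU_j$ and
$$ET(x)=u\,\frac{E\bar G_1}{E\bar M_1}\Big(1-\big(1-E\bar M_1/\Lambda\big)^J\Big).$$
By (9) and (10), in both cases $|ET(x)-f(x)|\le Cw^s$, up to a negligible term.

Put $\kappa=(p-1)d/2$. If $H=w$, Rosenthal's inequality (Jensen's for $p\le2$) and (8) give
$$E|T(x)-f(x)|^p\le Cw^{sp}+C\big(\lambda/(Nv)\big)^{p/2}.\tag{11}$$
If $H>w$, Rosenthal's inequality for nonnegative variables gives
$$EU_1^p\le C\big(u^p+u(mvt^d)^{1-p}\big)\le C\lambda^pt^{-d(p-1)}.$$
Hence, in this case,
$$E|T(x)-f(x)|^p\lessapprox\lambda^p(H/w)^{s\kappa}.\tag{12}$$

*Step 5: integration.* We show that the right sides of (11) and (12) are $\lessapprox\mathcal R_n(h)^p\Delta(x)^\beta$. The hypothesis of the theorem is equivalent to $p(s-2)\le s+d$.

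In (11), we have $w^{sp}\le h^{sp}\Delta^\beta$, and $h^s\le(nh^d)^{-1/2}$ by (1). The second term is $O(N^{-p/2})$ if $w=1$. If $w<1$, it is at most
$$C\Big(\frac{\Delta}{Nw^d}\Big)^{p/2}\lessapprox(nh^d)^{-p/2}\Delta^{\frac{p(s-2)-d}{2(s-2)}},$$
and the exponent of $\Delta$ is at most $\beta$.

For (12), suppose first that $(p-1)s\le2p$. Then $s\kappa\le pd$ and $p\le\beta$. By (8),
$$\lambda^p(H/w)^{s\kappa}\le\Big(\frac{\Delta}{Nw^d}\Big)^p\lessapprox(nh^d)^{-p/2}\Delta^\beta.$$

Suppose next that $(p-1)s>2p$, so that $s\kappa>pd$. From (8) and $H^s\le\lambda$ we get $H^{s+d}\le\Delta/N$. Therefore
$$\lambda^p(H/w)^{s\kappa}\le(\Delta/N)^{\frac{s(p+\kappa)}{s+d}}\,w^{-s\kappa}\lessapprox\tau^p(\tau/h^s)^\kappa\,\Delta^{\beta+(p+\kappa)\left(\frac{s}{s+d}-\frac\beta p\right)}.$$
The exponent of $\Delta$ is again at most $\beta$, and $\kappa/p=d/(2p')$. This proves the claim.

Partition $I$ into equal cubes $Q$ of side between $n^{-2s}/2$ and $n^{-2s}$. In each, choose $x_Q$ with $\Delta(x_Q)\le2\inf_Q\Delta$. Let $T$ equal $T(x_Q)$ on $Q$ and zero outside $I$, using the same blocks for every $Q$. Only finitely many choices are made for each possible $g$, so $T$ is measurable.

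Now $\sum_Q|Q|\Delta(x_Q)^\beta\le Cn^\varepsilon$. Moreover, $w^{sp}\le n^{-sp\varepsilon}h^{sp}\Delta^\beta$, and $f$ varies by $o(h^s)$ on each $Q$. We conclude that
$$\|ET-f\|_p=o(h^s),\qquad\big(E\|T-f\|_p^p\big)^{1/p}\lessapprox\mathcal R_n(h).\tag{13}$$

*Step 6: normalization.* We first show that $Z=\int T\le C_1J$ outside an event of negligible probability. The cubes with $H=w$ contribute at most $C$. The others contribute at most the sum of $J$ block averages of
$$\psi=\sum_{Q:\,H>w}|Q|\,K_{t,Q}^\sharp,$$
where $K_{t,Q}^\sharp$ is the kernel chosen at $x_Q$.

This kernel is bounded by $C/(vt^d)\le CN(tH)^{-d}$. It is supported within distance $CtH$ of $x_Q$, and $n^{-2s}\le tH\le1$. Grouping the cubes by the dyadic size of $tH$ gives $\psi\le CN\log n$. Also $\int\psi f\le C$, so Bernstein's inequality gives the bound on $Z$.

Redefine $T$ to be zero when $Z>C_1J$. For every pilot, $T$ is bounded by a power of $n$. The exceptional events thus have negligible effect, and (13) holds unconditionally, uniformly over $\mathcal F$.

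Each copy of $T$ uses $3J+1$ blocks, so we can form $J^2$ independent copies $T_i$, with integrals $Z_i$. Put $\vartheta=1/(C_1J)$ and $\Pi_i=\prod_{l<i}(1-\vartheta Z_l)$, and define
$$\hat f=\vartheta\sum_{i=1}^{J^2}\Pi_iT_i+\Pi_{J^2+1}\,2^{-d}1_I.$$
Since $\vartheta\sum_i\Pi_iZ_i+\Pi_{J^2+1}=1$, this estimator is bona fide.

By (13), $EZ=1+o(h^s)$. Hence $E\Pi_{J^2+1}=(1-\vartheta EZ)^{J^2}$ is negligible. By independence, $E\hat f$ equals $ET/EZ$ up to a negligible term, and so $B(\hat f)=o(h^s)$. Finally,
$$\hat f-f=\vartheta\sum_i\Pi_i(T_i-Z_if)+\Pi_{J^2+1}(2^{-d}1_I-f),$$
and $\|T_i-Z_if\|_p\le C\|T_i-f\|_p$. Minkowski's inequality and (13) give $S(\hat f)\lessapprox\mathcal R_n(h)$. ∎

The next corollary identifies the highest order that bona fide estimators reach at no cost.

**COROLLARY 1.** *Let $1\le p<\infty$ and $s>2$. Bona fide estimators with $B\le h^s$ and $S\le n^{o(1)}(nh^d)^{-1/2}$ exist for all $h$ in* (1) *if and only if $(p-1)s\le2p$.*

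*Proof.* For $p=1$, the second term of $\mathcal R_n(h)$ is $\tau$, and Theorem 3 applies to every $s>2$. Let $p>1$. For fixed $n$, the ratio of the second term to the first is proportional to a power of $h$. At the upper end of (1) it is at most one. At the lower end it equals
$$n^{\frac{s(s-2p')}{2p'(s+d)}}.$$
Apply Theorem 3 if $s\le2p'$, and Theorem 1 otherwise. ∎

Semiparametric arguments commonly require a bias of smaller order than $n^{-1/2}$. The ASI estimator combines this with consistency when $s>d/2$. Positivity raises the threshold when $d>8$.

**COROLLARY 2.** *Let $p=2$ and $s>2$, and put*
$$s_*=\max\Big\{\frac d2,\ \frac{d^2}{d+8}\Big\}.$$
*If $s>s_*$, there are bona fide estimators with $B=o(n^{-1/2})$ and $S\to0$. If $s<s_*$, no nonnegative estimators have $B=O(n^{-1/2})$ and $S\to0$.*

*Proof.* For $h^s=n^{-1/2}$, the squares of the two terms of $\mathcal R_n(h)$ are
$$n^{-1+d/(2s)}\qquad\text{and}\qquad n^{\frac d4-\frac{s(d+4)}{2(s+d)}}.$$
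Both exponents are negative exactly when $s>s_*$.

Suppose that $s>s_*$. Since $s_*<d$, we may decrease $s$, enlarging $L$, so that $\max(2,s_*)<s\le d+4$. Apply Theorem 3 with $h^s=n^{-1/2-\varepsilon}$ and small $\varepsilon$.

If $d/2\le s<s_*$, apply Theorem 1 with $h^s=n^{-1/2}\log n$. If $s<d/2$, apply Proposition 1 with $h=n^{-1/d}$. ∎

## 5. EXAMPLES AND DISCUSSION

**EXAMPLE 1.** Suppose that $g(y)=y_1^2$ near the origin, and take $H=\delta$ and $|x_1|\le\delta^{s/2}$ in that neighborhood. By (4), the first coordinate of any window is $O(\delta^{s/2})$. Hence $|\det\Phi'(0)|\le C\delta^{d-1+s/2}$. Thus $\Delta\ge c\delta^{-(s-2)/2}$ on a set of measure at least $c\delta^{s/2}$, and Theorem 2 fails for every exponent larger than $s/(s-2)$.

To see the role of curvature, let $d=2$ and $g(y)=(y_1-y_2^2)^2$ near the origin. At a point of the parabola, the window
$$\Phi(z)=\big((x_2+Hz_2)^2+H^{s/2}z_1,\ x_2+Hz_2\big)$$
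has area of order $H^{1+s/2}$. An ellipse contained in this part of $\{g\le CH^s\}$ has area $O(H^{3s/4})$. This is of smaller order when $s>4$.

**EXAMPLE 2.** Let $p=2$, $d=2$ and $s=6$. Theorems 1 and 3 show that the optimal dispersion of bona fide estimators is
$$n^{-1/2}h^{-1}+n^{-9/8}h^{-3},$$
up to $n^{o(1)}$. For $h=n^{-\gamma}$ with $1/14\le\gamma\le1/2$, positivity is free when $\gamma\le5/16$. Consistency remains possible when $\gamma<3/8$ and is impossible when $\gamma>3/8$. The ASI estimator is consistent for every $\gamma<1/2$.

Table I shows how the conclusions depend on the norm. As $p\to\infty$, the highest free order decreases to two, the classical limit for nonnegative kernels.

**TABLE I.** Values of $s>2$ covered by Corollary 1 and Theorem 3

| | $p=1$ | $p=4/3$ | $p=3/2$ | $p=2$ | $p=3$ |
|---|---|---|---|---|---|
| Positivity is free on all of (1) | all $s$ | $s\le8$ | $s\le6$ | $s\le4$ | $s\le3$ |
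| $\mathcal R_n(h)$ is attained | all $s$ | $s\le8+3d$ | $s\le6+2d$ | $s\le4+d$ | $s\le3+d/2$ |

When $(p-1)s>2p+d$, we have proved only the lower bound, and we do not claim that it is sharp. This restriction does not affect the two corollaries. The bounds are uniform over a class that contains densities close to zero, and Theorem 1 uses such densities. Finally, the estimator of Theorem 3 depends on $s$, $L$ and $p$. It establishes which rates are possible, and we make no claim about its computational cost.
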